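# Minimal measures, uniqueness sets, and uniquely optimal transport plans

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this work, we study probability measures that are $\ll$-minimal in a convex set $\mathcal M$, i.e., that dominate no other element of $\mathcal M$. If the $\sigma$-algebra is countably generated and $\mathcal M$ is given by countably many integral constraints, we prove that a measure is $\ll$-minimal if and only if it is concentrated on a set that carries no other element of $\mathcal M$. On such spaces, the $\ll$-minimal multi-marginal couplings are exactly the unique solutions of transport problems with bounded measurable costs. On Polish spaces, a cost of Baire class two always suffices. For any two atomless marginals on Polish spaces, we then show that Baire class one does not suffice, and that the $\ll$-minimal couplings form a complete coanalytic set. Hence, unlike extremality, being the unique optimal plan for some bounded cost admits no Borel criterion.

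## 1 Introduction

A standard way to prove that a coupling is extreme, or that it is the only solution of a transport problem, is to find a set that carries this coupling and no other. Such marginal uniqueness sets go back to Letac (1966). Beneš and Štěpán (1987) showed that extreme couplings live on acyclic sets. Sufficient conditions for uniqueness in terms of limb systems, linear preorders, and unions of graphs were given by Hestir and Williams (1995), Bianchini and Caravenna (2009), Ahmad et al. (2011), and Moameni (2016). For applications to smooth costs, see Moameni and Rifford (2020). The method does not reach all extreme points, since Losert (1982) found an extreme doubly stochastic measure that dominates a second one.

Recently, Bauch, Nendel, and Sgarabottolo (2026) singled out the elements of a convex set $\mathcal M$ that dominate no other element. They call them $\ll$-minimal and characterize them by an infinite slope of $\varphi$-divergences. In their Proposition 3.6, they observe that a coupling on a marginal uniqueness set is $\ll$-minimal, and they point out that this hypothesis is not necessary for extremality.

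In this paper, we ask whether it is necessary for $\ll$-minimality. This is a question about the order of two quantifiers. If $p$ is $\ll$-minimal, every competitor charges some $p$-null set. A uniqueness set requires one $p$-null set that is charged by all competitors. On a countable space there is a largest null set, and the two statements agree. In general, the competitors form an undominated family, and their singular parts can be arbitrarily small.

Our main result, Theorem 2.6, gives a positive answer whenever the $\sigma$-algebra is countably generated and $\mathcal M$ is defined by countably many, possibly unbounded, integral constraints. This covers couplings, martingale couplings on $\mathbb R^d$, invariant measures of a map, and full moment problems. Example 2.2 shows that the answer is negative for general affine constraints and for general $\sigma$-algebras. For couplings, we deduce that the $\ll$-minimal plans are precisely those that are uniquely optimal for some bounded cost (Theorem 3.2). We also obtain a counterpart of the $L^1$-density criterion for extremality of Douglas (1964) and Lindenstrauss (1965): weak\* density in $L^\infty$ characterizes the couplings that live on a uniqueness set for all marginals at once (Corollary 3.3). To the best of our knowledge, these characterizations are new already for doubly stochastic measures.

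A second group of results shows that the description cannot be simplified. Fix two atomless marginals on Polish spaces. The uniqueness set can always be chosen $\sigma$-compact, and the cost of Baire class two. By Theorem 3.7, neither $G_\delta$ sets nor costs of Baire class one suffice. In particular, semicontinuous costs do not. By Theorem 3.8, the $\ll$-minimal couplings form a complete coanalytic set, whereas the extreme couplings form a $G_\delta$ set. No Borel condition on the coupling can therefore close the gap found by Losert.

The proofs build on two earlier ideas. The first is the separation of a measure from a convex set of measures that are all *singular* to it. This is due to Rainwater (1969) for compact sets and to Mokobodzki for analytic sets, see Talagrand (1981) and also Preiss (2026). Lemma 2.3 follows the capacity method of that theory, which also underlies the modulus duality of Ambrosio et al. (2015). Our competitors need not be singular, so this method yields only approximate absolute continuity, and we have to iterate it. The second idea is the elimination of circulations by approximate potentials, due to Kun (2021) and developed by Kun and Tóth (2025) for graphings of bounded degree. Proposition 3.4 implements it for a continuous family of maps.

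Section 2 contains the general equivalence. Section 3 treats couplings, the two sharpness results, and dominated sets of measures.

## 2 Setup and main results

Let $\mathcal P$ be the set of probability measures on a measurable space $(\Omega,\mathcal F)$. Given measurable functions $f_i\colon\Omega\to\mathbb R$ and numbers $a_i\in\mathbb R$ for $i\in\mathbb N$, we consider

$$\mathcal M:=\Big\{p\in\mathcal P\ \Big|\ f_i\in L^1(p)\text{ and }\int f_i\,\mathrm dp=a_i\text{ for all }i\in\mathbb N\Big\}.\tag{2.1}$$

We write $hp$ for the measure with density $h$ with respect to $p$, and $\Phi_\#p$ for the image of $p$ under a map $\Phi$.

**Definition 2.1.** An element $p\in\mathcal M$ is *$\ll$-minimal* if $p'\in\mathcal M$ and $p'\ll p$ imply $p'=p$. A set $S\in\mathcal F$ is a *uniqueness set* for $\mathcal M$ if at most one $p\in\mathcal M$ satisfies $p(S)=1$.

Both notions make sense in the framework of Bauch et al. (2026), where $\mathcal M=\mathcal P\cap H$ for an arbitrary affine set $H$ of signed measures. In that generality, they lead to different classes of measures.

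**Example 2.2.**

(i) Let $\Omega=[0,1]$, and let $H$ be the linear span of the Lebesgue measure $\lambda$ and the purely atomic finite measures. Then $\lambda$ is $\ll$-minimal in $\mathcal P\cap H$. However, every set of full Lebesgue measure carries a Dirac measure, which belongs to $\mathcal P\cap H$.

(ii) Let $\Omega$ be uncountable, let $\mathcal F$ consist of the countable sets and their complements, and let $\mathcal M=\mathcal P$. The $\{0,1\}$-valued measure that vanishes on countable sets is $\ll$-minimal. Again, every set of full measure carries a Dirac measure.

We prepare the main result with two lemmas. *Until the end of Lemma 2.4, $\Omega$ is Polish, $\mathcal F$ is its Borel $\sigma$-algebra, and all $f_i$ are continuous.*

Put $w_0:=1$ and $w_i:=1+|f_i|$. We give $\mathcal M$ the coarsest topology for which the maps $p\mapsto\int gw_i\,\mathrm dp$ are continuous for all $g\in C_b(\Omega)$ and $i\ge0$. This topology is Polish. Indeed, the finite measures on $\Omega$ form a Polish space $M_+$ under weak convergence, and $p\mapsto(w_ip)_{i\geq 0}$ embeds $\mathcal M$ into a countable power of $M_+$. To see that the image is closed, suppose that $w_ip_k\to\nu_i$ for all $i$. Testing with $g/w_i$ gives $\nu_i=w_i\nu_0$, and testing with $f_i/w_i$ gives $\nu_0\in\mathcal M$. We fix a complete metric on $\mathcal M$. Since the topology is generated by affine maps, every point has arbitrarily small closed convex neighborhoods.

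For a compact set $L\subseteq\mathcal M$ and $\eta\in\mathcal P(L)$, define the barycenter by

$$b(\eta)(A):=\int_Lp(A)\,\eta(\mathrm dp),\qquad A\in\mathcal F.$$

Each map $p\mapsto\int w_i\,\mathrm dp$ is bounded on $L$, so $b(\eta)\in\mathcal M$. The map $b\colon\mathcal P(L)\to\mathcal M$ is continuous, and finitely supported measures are dense in $\mathcal P(L)$. Hence, $b(\eta)$ lies in the closed convex hull of $L$.

Now fix $q\in\mathcal P$. We call $\mathcal A\subseteq\mathcal M$ *thin* if there is $N\in\mathcal F$ with $q(N)=0$ and $p(N)>0$ for all $p\in\mathcal A$. The empty set is thin, and so are countable unions of thin sets. For $j\in\mathbb N$, let $U_j$ be the convex set of continuous functions $g\colon\Omega\to[0,1]$ with $\int g\,\mathrm dq\le1/j$. For $\varepsilon\in(0,1)$, the set

$$\mathcal M_{\varepsilon,j}:=\Big\{p\in\mathcal M\ \Big|\ \int g\,\mathrm dp\le\varepsilon\text{ for all }g\in U_j\Big\}$$

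is closed and convex. The indicator of a compact $q$-null set lies below some element of $U_j$. By inner regularity, it follows that

$$p(N)\le\varepsilon\quad\text{whenever }p\in\mathcal M_{\varepsilon,j}\text{ and }q(N)=0.\tag{2.2}$$

We use Choquet's capacitability theorem in the following form, cf. Kechris (1995, Definition 30.1 and Theorem 30.13). Let $\Gamma$ be a finite, nonnegative, monotone function on the subsets of a Polish space. Assume that $\Gamma$ is continuous along increasing sequences, and that $\Gamma(L)=\inf\{\Gamma(O)\mid O\supseteq L\text{ open}\}$ for compact $L$. Then $\Gamma(B)=\sup\{\Gamma(L)\mid L\subseteq B\text{ compact}\}$ for every Borel set $B$.

**Lemma 2.3.** *Let $\mathcal B\subseteq\mathcal M$ be a Borel set that is not thin, and let $\varepsilon\in(0,1)$. Then there are $j\in\mathbb N$, a compact set $L\subseteq\mathcal B$, and $\eta\in\mathcal P(L)$ with $b(\eta)\in\mathcal M_{\varepsilon,j}$.*

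*Proof.* Call a Borel function $g\colon\Omega\to[0,1]$ admissible for $\mathcal A\subseteq\mathcal M$ if $\int g\,\mathrm dp\ge\varepsilon$ for all $p\in\mathcal A$. Let $\Gamma(\mathcal A)\in[0,\varepsilon]$ be the infimum of $\int g\,\mathrm dq$ over all such $g$. Clearly, $\Gamma$ is monotone.

Let $\mathcal A_k\uparrow\mathcal A$, and choose $g_k$ admissible for $\mathcal A_k$ with $\int g_k\,\mathrm dq\le\Gamma(\mathcal A_k)+1/k$. By weak compactness in $L^2(q)$ and Mazur's lemma, there are finite convex combinations $\tilde g_k$ of $g_k,g_{k+1},\dots$ that converge $q$-a.s. Each $\tilde g_k$ is admissible for $\mathcal A_k$. By the reverse Fatou lemma, the everywhere defined function $g:=\limsup_k\tilde g_k$ is admissible for $\mathcal A$. By dominated convergence, $\int g\,\mathrm dq\le\sup_k\Gamma(\mathcal A_k)$. Thus $\Gamma(\mathcal A_k)\uparrow\Gamma(\mathcal A)$. Taking a constant sequence shows that the infimum defining $\Gamma$ is attained.

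Next, let $g$ be admissible for $\mathcal A$, and let $\delta\in(0,1)$. By outer regularity of $q$, there is a lower semicontinuous function $g'$ with

$$(1-\delta)g+\delta\le g'\le1\quad\text{and}\quad\int g'\,\mathrm dq\le\int g\,\mathrm dq+2\delta.$$

The set $O:=\{p\in\mathcal M\mid\int g'\,\mathrm dp>\varepsilon\}$ is open, contains $\mathcal A$, and satisfies $\Gamma(O)\le\int g\,\mathrm dq+2\delta$. Hence, Choquet's theorem applies to $\Gamma$.

We have $\Gamma(\mathcal B)>0$. Otherwise, an optimal $g$ would give a $q$-null set $\{g>0\}$ that is charged by all elements of $\mathcal B$. Therefore, $\Gamma(L)>1/j$ for some compact $L\subseteq\mathcal B$ and some $j\in\mathbb N$. In particular, $L\neq\emptyset$, and no element of $U_j$ is admissible for $L$. Since $\mathcal P(L)$ is compact and convex, the minimax theorem of Sion (1958) yields

$$\min_{\eta\in\mathcal P(L)}\sup_{g\in U_j}\int g\,\mathrm db(\eta)=\sup_{g\in U_j}\min_{p\in L}\int g\,\mathrm dp\le\varepsilon.\qquad\square$$

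The measures obtained in this way need not have an absolutely continuous limit as $\varepsilon\downarrow0$. To obtain one, we keep each constraint $\mathcal M_{\varepsilon,j}$ in force at all later steps.

**Lemma 2.4.** *A closed convex set $\mathcal C\subseteq\mathcal M$ that is not thin contains a measure $p\ll q$.*

*Proof.* Let $\varepsilon\in(0,1)$. We claim that $\mathcal C\cap\mathcal M_{\varepsilon,j}$ is not thin for some $j$. Otherwise, there is a $q$-null set $N$ that is charged by every element of $\bigcup_j(\mathcal C\cap\mathcal M_{\varepsilon,j})$. The Borel set $\mathcal B:=\{p\in\mathcal C\mid p(N)=0\}$ is not thin, because $\mathcal C\setminus\mathcal B$ is thin. Lemma 2.3 provides a measure $\eta$ on a compact subset of $\mathcal B$ with $b(\eta)\in\mathcal M_{\varepsilon,j}$ for some $j$. But $b(\eta)\in\mathcal C$ and $b(\eta)(N)=0$, which contradicts the choice of $N$.

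The space $\mathcal M$ is covered by countably many closed convex sets of diameter at most $\varepsilon$. One of them meets $\mathcal C\cap\mathcal M_{\varepsilon,j}$ in a set that is not thin. Repeating this step, we obtain closed convex sets $\mathcal C\supseteq\mathcal C_1\supseteq\mathcal C_2\supseteq\cdots$, none of them thin, with

$$\operatorname{diam}\mathcal C_k\le2^{-k}\quad\text{and}\quad\mathcal C_k\subseteq\mathcal M_{2^{-k},j_k}\quad\text{for some }j_k\in\mathbb N.$$

By completeness, they have a common point $p$. By (2.2), $p\ll q$. $\square$

We return to an arbitrary measurable space. The next proposition shows that, in a linear optimization problem, a domination constraint can be replaced by a support constraint. We use the convention $\inf\emptyset=\infty$.

**Proposition 2.5.** *Let $\mathcal M$ be as in (2.1), let $q\in\mathcal P$, and let $c\colon\Omega\to\mathbb R$ be bounded and measurable. Then there is $S\in\mathcal F$ with $q(S)=1$ and*

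$$\inf\Big\{\int c\,\mathrm dp\ \Big|\ p\in\mathcal M,\ p\ll q\Big\}=\inf\Big\{\int c\,\mathrm dp\ \Big|\ p\in\mathcal M,\ p(S)=1\Big\}.$$

*Proof.* Let $v$ denote the left-hand side. The inequality "$\ge$" holds for every $S$ with $q(S)=1$. For the converse, consider

$$\Phi:=(c,f_1,f_2,\dots)\colon\Omega\to\hat\Omega:=[-\|c\|_\infty,\|c\|_\infty]\times\mathbb R^{\mathbb N}.$$

Denote the coordinates of the Polish space $\hat\Omega$ by $x_0,x_1,\dots$. Let $\hat{\mathcal M}$ be the set (2.1) on $\hat\Omega$ with $x_i$ in place of $f_i$, and let $\hat q:=\Phi_\#q$.

If $h\hat q\in\hat{\mathcal M}$, then $(h\circ\Phi)q$ belongs to $\mathcal M$ and has image $h\hat q$, so that $\int x_0h\,\mathrm d\hat q\ge v$. Hence, for every rational $t<v$, the closed convex set $\{\hat p\in\hat{\mathcal M}\mid\int x_0\,\mathrm d\hat p\le t\}$ contains no measure dominated by $\hat q$. By Lemma 2.4, a single $\hat q$-null set $N$ is charged by all elements of these countably many sets.

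Put $S:=\Omega\setminus\Phi^{-1}(N)$. If $p\in\mathcal M$ and $p(S)=1$, then $\Phi_\#p\in\hat{\mathcal M}$ does not charge $N$. Therefore $\int c\,\mathrm dp\ge v$. $\square$

We can now prove the main result.

**Theorem 2.6.** *Let $\mathcal F$ be countably generated, and let $\mathcal M$ be as in (2.1). For $p\in\mathcal M$, the following are equivalent.*

*(i) $p$ is $\ll$-minimal in $\mathcal M$.*

*(ii) $p$ is concentrated on a uniqueness set for $\mathcal M$.*

*If $\Omega$ is Polish with Borel $\sigma$-algebra $\mathcal F$, the set in (ii) can be chosen $\sigma$-compact.*

*Proof.* (ii) $\Rightarrow$ (i): Every $p'\ll p$ is concentrated on the same set.

(i) $\Rightarrow$ (ii): Let $\mathcal E$ be a countable algebra generating $\mathcal F$. For $E\in\mathcal E$, apply Proposition 2.5 with $q=p$ and $c=\mathbf 1_E$, and call the resulting set $S_E$. By (i), the infimum on the left-hand side is $p(E)$. The set $S:=\bigcap_{E\in\mathcal E}S_E$ has full $p$-measure, and every $p'\in\mathcal M$ with $p'(S)=1$ satisfies $p'(E)\ge p(E)$ for all $E\in\mathcal E$. Passing to complements gives equality, so $p'=p$.

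The last assertion follows from inner regularity, since measurable subsets of uniqueness sets are uniqueness sets. $\square$

In the proof of Theorem 2.5 of Bauch et al. (2026), the infinite slope of the divergence in the direction of $p'$ comes from a $p$-null set charged by $p'$. Under the assumptions of Theorem 2.6, one null set serves for all directions.

**Remark 2.7.** Condition (ii) says that $p$ is the only element of $\mathcal M$ with finite cost for some measurable $c\colon\Omega\to\{0,\infty\}$. If we allow values in $[0,\infty]$, we obtain exactly the extreme points.

Indeed, the only element of finite cost is clearly extreme. Conversely, let $p$ be extreme. The span of $1,f_1,f_2,\dots$ is then dense in $L^1(p)$, cf. Douglas (1964), since a bounded annihilator $h\ne0$ would give $(1\pm\varepsilon h)p\in\mathcal M$ for small $\varepsilon>0$. Write $\mathcal E=\{E_1,E_2,\dots\}$, choose $v_{k,l}$ in this span with $\|\mathbf 1_{E_k}-v_{k,l}\|_{L^1(p)}\le2^{-k-l}$, and put $c:=\sum_{k,l}|\mathbf 1_{E_k}-v_{k,l}|$. Then $p$ has finite cost. If $p'\in\mathcal M$ has finite cost, then

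$$p'(E_k)=\lim_l\int v_{k,l}\,\mathrm dp'=\lim_l\int v_{k,l}\,\mathrm dp=p(E_k)\quad\text{for all }k.$$

## 3 Examples and applications

We first apply Theorem 2.6 to optimal transport. We then construct couplings showing that the resulting characterization is sharp.

### 3.1 Multi-marginal couplings

Let $(\Omega_i,\mathcal F_i,p_i)$, $i=1,\dots,n$, be probability spaces with countably generated $\sigma$-algebras, and let $(\Omega,\mathcal F)$ be their product. The set $\Pi(p_1,\dots,p_n)$ of couplings is of the form (2.1), since the marginals only have to be prescribed on countable generating algebras. Its uniqueness sets are the *marginal uniqueness sets*.

We consider measurable costs $c\colon\Omega\to\mathbb R$ satisfying the usual bound

$$|c(\omega)|\le\bar c(\omega):=\sum_{i=1}^nc_i(\omega_i)\quad\text{for some nonnegative }c_i\in L^1(p_i).\tag{3.1}$$

A coupling is *optimal* if it minimizes $\int c\,\mathrm dp$ over $\Pi(p_1,\dots,p_n)$. The following lemma collects two standard facts.

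**Lemma 3.1.** *Let $c$ satisfy (3.1), and let $p\in\Pi(p_1,\dots,p_n)$.*

*(i) Let $p$ be optimal, and let $r,\tilde r$ be nonnegative measures with the same marginals. If $r\le Cp$ for some $C>0$, then $\int c\,\mathrm dr\le\int c\,\mathrm d\tilde r$.*

*(ii) Let $r_k$ be nonnegative measures whose marginals are bounded above by $p_1,\dots,p_n$, with $r_k(\Omega)\to1$. Then there are nonnegative measures $\tilde r_k$ with the same marginals as $r_k$ and $\int c\,\mathrm d\tilde r_k\to\int c\,\mathrm dp$.*

*Proof.* (i): The measure $p+(\tilde r-r)/C$ is a coupling.

(ii): Write the $i$-th marginal of $r_k$ as $h_{i,k}p_i$ with $0\le h_{i,k}\le1$, and put $h_k(\omega):=\prod_ih_{i,k}(\omega_i)$. Then $h_k\to1$ in $p$-probability. Let $e_{i,k}$ be $h_{i,k}p_i$ minus the $i$-th marginal of $h_kp$. The measures $e_{1,k},\dots,e_{n,k}$ are nonnegative and have equal mass. They are therefore the marginals of a multiple $e_k$ of their product, and $\tilde r_k:=h_kp+e_k$ has the same marginals as $r_k$. Since $e_{i,k}$ is bounded above by the $i$-th marginal of $(1-h_k)p$,

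$$\Big|\int c\,\mathrm d\tilde r_k-\int c\,\mathrm dp\Big|\le2\int\bar c\,(1-h_k)\,\mathrm dp\to0.\qquad\square$$

**Theorem 3.2.** *For $p\in\Pi(p_1,\dots,p_n)$, the following are equivalent.*

*(i) $p$ is $\ll$-minimal.*

*(ii) $p$ is concentrated on a marginal uniqueness set.*

*(iii) $p$ is the unique optimal coupling for a measurable cost with values in $\{0,1\}$.*

*(iv) $p$ is the unique optimal coupling for a measurable cost satisfying (3.1).*

*Proof.* (i) $\Rightarrow$ (ii) is Theorem 2.6. For (ii) $\Rightarrow$ (iii), take the indicator of the complement of the uniqueness set. The implication (iii) $\Rightarrow$ (iv) is trivial.

(iv) $\Rightarrow$ (i): Let $p'\ll p$ be a coupling, and put $r_k:=\min\{\mathrm dp'/\mathrm dp,k\}\,p$. Both parts of Lemma 3.1 give

$$\int c\,\mathrm dp'=\lim_k\int c\,\mathrm dr_k\le\lim_k\int c\,\mathrm d\tilde r_k=\int c\,\mathrm dp.$$

Hence $p'$ is optimal, and $p'=p$. $\square$

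On Polish spaces, the last implication also follows from the duality theory of Kellerer (1984). The new implication is (i) $\Rightarrow$ (ii). Note that (iv) $\Rightarrow$ (i) uses the structure of couplings. In Example 2.2 of Bauch et al. (2026), both endpoints of the segment uniquely minimize a bounded cost, but neither is $\ll$-minimal.

One may also ask for a set on which *every* probability measure is determined by its marginals.

**Corollary 3.3.** *For $p\in\Pi(p_1,\dots,p_n)$, the following are equivalent.*

*(i) The functions $\sum_iu_i(\omega_i)$ with bounded measurable $u_i$ are weak\* dense in $L^\infty(p)$.*

*(ii) $p$ is concentrated on a set that is a marginal uniqueness set for every choice of marginals.*

*Proof.* By the Hahn–Banach theorem, (i) holds if and only if $h=0$ is the only $h\in L^1(p)$ for which $hp$ has vanishing marginals.

(ii) $\Rightarrow$ (i): If $h\ne0$ had this property, the normalizations of $h^+p$ and $h^-p$ would contradict (ii).

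(i) $\Rightarrow$ (ii): Write $(\omega,\sigma)$ for the points of $\Omega\times\{-1,1\}$. Let $\mathcal M'$ consist of the probability measures $r$ on this space with $\int\sigma\mathbf 1_A(\omega_i)\,\mathrm dr=0$ for all $i$ and all $A$ in a countable algebra generating $\mathcal F_i$. It contains $q:=p\otimes\frac12(\delta_{-1}+\delta_1)$. By (i), every $r\in\mathcal M'$ with $r\ll q$ satisfies $\int\sigma\mathbf 1_E(\omega)\,\mathrm dr=0$ for all $E\in\mathcal F$.

Let $\mathcal E$ be a countable algebra generating $\mathcal F$. Proposition 2.5 yields a set $S'$ with $q(S')=1$ such that $\int\sigma\mathbf 1_E(\omega)\,\mathrm dr\ge0$ for all $E\in\mathcal E$ and all $r\in\mathcal M'$ concentrated on $S'$. The set $S:=\{\omega\mid(\omega,1),(\omega,-1)\in S'\}$ has full $p$-measure. If $p',p''\in\mathcal P$ are concentrated on $S$ and have the same marginals, take $r=\frac12(p'\otimes\delta_1+p''\otimes\delta_{-1})$. This gives $p'\ge p''$ on $\mathcal E$, so $p'=p''$. $\square$

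### 3.2 A rigid family of Monge couplings

All remaining counterexamples are built from one family of maps. Let $Y:=(\mathbb R/2\pi\mathbb Z)^{\mathbb N}$ with its Haar probability measure $m$ and a compatible metric, and let $K:=\{0,1\}^{\mathbb N}$. A function on $Y$ is regarded as a function of the first variable on $Y\times Y$.

**Proposition 3.4.** *There is a continuous map $K\times Y\to Y$, $(z,y)\mapsto T_z(y)$, such that every $T_z$ preserves $m$ and the couplings $\gamma_z:=(\mathrm{id},T_z)_\#m$ have the following property.*

*Let $D\subseteq K$ be countable, and let $h_z\in L^1(m)$, $z\in D$, satisfy $\sum_z\|h_z\|_1<\infty$. If $\sum_{z\in D}h_z\gamma_z$ has vanishing marginals, then every $h_z$ is $m$-a.s. constant.*

*In particular, the measures $\gamma_z$ are pairwise singular.*

As in Kun (2021), each step of the construction uses a fresh coordinate as an approximate potential for one test function.

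*Proof.* Consider the countably many triples $(V,j,\psi)$, where $V\subseteq K$ is clopen, $j\in\mathbb N$, and $\psi(y)$ is $\cos\langle\xi,y\rangle$ or $\sin\langle\xi,y\rangle$ for a finitely supported integer sequence $\xi$. Let $(V_k,j_k,\psi_k)_{k\in\mathbb N}$ list each triple infinitely often. Choose $d_1<d_2<\cdots$ such that $j_k<d_k$ and $\psi_k$ depends only on coordinates below $d_k$.

Let $\Phi_k^t$ be the flow of

$$\dot y_{d_k}=\partial_{j_k}\psi_k(y)\cos y_{d_k},\qquad\dot y_{j_k}=\psi_k(y)\sin y_{d_k},$$

with all other coordinates fixed. This is a smooth divergence-free vector field on a finite-dimensional torus, so $\Phi_k^t$ preserves $m$. As $t\downarrow0$, we have $\Phi_k^t(y)\to y$ and

$$\frac{\sin\big(\Phi_k^t(y)_{d_k}\big)-\sin y_{d_k}}t\to\chi_k(y):=\partial_{j_k}\psi_k(y)\cos^2y_{d_k},\tag{3.2}$$

both uniformly in $y$.

Starting from $T_z^0:=\mathrm{id}$, we choose $t_k>0$ inductively and define

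$$T_z^k:=\begin{cases}T_z^{k-1}\circ\Phi_k^{t_k},&z\in V_k,\\T_z^{k-1},&z\notin V_k,\end{cases}\qquad u_k(y):=\frac{\sin y_{d_k}}{t_k}.$$

These maps are jointly continuous in $(z,y)$. Since $T_z^{k-1}$ does not change the coordinate $d_k$, we have $u_k\circ T_z^{k-1}=u_k$. By uniform continuity and (3.2), we can take $t_k$ so small that, on all of $K\times Y$,

$$\operatorname{dist}(T_z^k,T_z^{k-1})\le2^{-k},\qquad|u_l\circ T_z^k-u_l\circ T_z^{k-1}|\le2^{-k}\quad\text{for }l<k,$$

and

$$|u_k\circ T_z^k-u_k-\mathbf 1_{V_k}(z)\chi_k|\le2^{-k}.$$

The uniform limit $T_z:=\lim_kT_z^k$ is jointly continuous, preserves $m$, and satisfies

$$|u_k\circ T_z-u_k-\mathbf 1_{V_k}(z)\chi_k|\le2^{1-k}\quad\text{for all }k\text{ and }z.\tag{3.3}$$

Now let $\sum_{z\in D}h_z\gamma_z$ have vanishing marginals. Then $\sum_z\int(u_k\circ T_z-u_k)h_z\,\mathrm dm=0$ for all $k$. Fix a triple $(V,j,\psi)$, and put $h_V:=\sum_{z\in D\cap V}h_z$. Along the indices $k$ that list this triple, (3.3) gives

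$$\int h_V\,\partial_j\psi\,\cos^2y_{d_k}\,\mathrm dm\to0.$$

On the other hand, $\int F\cos^2y_d\,\mathrm dm\to\frac12\int F\,\mathrm dm$ as $d\to\infty$ for every $F\in L^1(m)$, by approximation with functions of finitely many coordinates. Hence $\int h_V\,\partial_j\psi\,\mathrm dm=0$ for all $j$ and $\psi$. All Fourier coefficients of $h_V$ with $\xi\ne0$ therefore vanish, so $h_V$ is constant. If $V$ decreases to a point $z\in D$, then $h_V\to h_z$ in $L^1(m)$. Thus $h_z$ is constant.

Finally, let $z\neq z'$. If $T_z=T_{z'}$ on a set of positive measure, this set has a subset $A$ with $0<m(A)<1$. Then $\mathbf 1_A\gamma_z-\mathbf 1_A\gamma_{z'}=0$, contradicting what we just proved. $\square$

From now on, we fix a Borel function $w\colon Y\to(0,1]$ with essential infimum $0$.

**Example 3.5.** The conditions in Corollary 3.3 are strictly stronger than $\ll$-minimality. Let $z\ne z'$, and let $p$ be the normalization of $w\gamma_z+w\gamma_{z'}$. By Proposition 3.4, a coupling $p'\ll p$ with the same marginals has the form $p+x\gamma_z-x\gamma_{z'}$ with $x\in\mathbb R$. Since $p'\ge0$ and $w$ has essential infimum $0$, we get $x=0$. Thus $p$ is $\ll$-minimal. However, every set of full $p$-measure carries both $\gamma_z$ and $\gamma_{z'}$, which have the same marginals.

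**Remark 3.6.** Two standard facts allow us to transfer examples to prescribed marginals. First, any two atomless Borel probability measures on Polish spaces are related by a Borel isomorphism, cf. Kechris (1995, Theorem 17.41).

Second, if $\alpha_1,\alpha_2$ are Borel maps between Polish spaces and $\alpha:=\alpha_1\times\alpha_2$, then $p\mapsto\alpha_\#p$ is weakly continuous on each set $\Pi(\mu_1,\mu_2)$. Indeed, let $g$ be bounded and continuous, and let $\delta>0$. By the theorems of Lusin and Tietze, $g\circ\alpha$ agrees with a continuous function bounded by $\|g\|_\infty$ on a set $F_1\times F_2$ with $\mu_i(F_i)\ge1-\delta$. The integrals of these two functions differ by at most $4\delta\|g\|_\infty$ under every coupling.

### 3.3 Regularity of the cost

A function is of Baire class one if it is a pointwise limit of continuous functions, and of Baire class two if it is a pointwise limit of functions of class one. On a Polish space, class one contains all real-valued semicontinuous functions. Since the set in Theorem 2.6 can be chosen $\sigma$-compact, the cost in Theorem 3.2(iii) can be chosen of class two on Polish spaces. This is optimal.

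**Theorem 3.7.** *Let $p_1,p_2$ be atomless Borel probability measures on Polish spaces. There is a $\ll$-minimal element of $\Pi(p_1,p_2)$ that is not the unique optimal coupling for any cost of Baire class one satisfying (3.1). In particular, it is not concentrated on any marginal uniqueness set of type $G_\delta$.*

*Proof.* Let $z_0,z_1,\dots$ be distinct and dense in $K$. For $k\ge1$, choose a Borel set $Y_k\subseteq Y$ with $m(Y_k)=1-2^{-k}$, and put

$$r_k:=\mathbf 1_{Y_k}\gamma_{z_k},\qquad p:=\tfrac13\gamma_{z_0}+\sum_{k\ge1}2^{-k}r_k.$$

Then $p$ is a probability measure, and its marginals $\mu_1,\mu_2$ lie between $\frac13m$ and $\frac43m$.

Let $p'\in\Pi(\mu_1,\mu_2)$ with $p'\ll p$. Then $p'-p=\sum_{k\ge0}h_k\gamma_{z_k}$, where $\sum_k\|h_k\|_1\le2$ and $h_k=0$ outside $Y_k$ for $k\ge1$. By Proposition 3.4, all $h_k$ are constant. Hence $h_k=0$ for $k\ge1$, and comparing total masses gives $h_0=0$. Thus $p$ is $\ll$-minimal.

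Choose Borel isomorphisms $\alpha_i\colon Y\to\Omega_i$ that map $\mu_i$ to $p_i$, and put $\alpha:=\alpha_1\times\alpha_2$. Then $\alpha_\#p$ is $\ll$-minimal in $\Pi(p_1,p_2)$. Suppose that it is optimal for a cost $c$ of Baire class one satisfying (3.1). Then $p$ is optimal for $\tilde c:=c\circ\alpha$. We construct a second optimal coupling.

Let $J(z):=\int\tilde c\,\mathrm d\gamma_z$. Since $c_i\circ\alpha_i\in L^1(m)$ and every $T_z$ preserves $m$, the functions $y\mapsto\tilde c(y,T_z(y))$, $z\in K$, are uniformly integrable. By Remark 3.6, $z\mapsto\alpha_\#\gamma_z$ is weakly continuous. If $c$ is bounded, dominated convergence therefore shows that $J$ is of Baire class one. In general, truncating $c$ exhibits $J$ as a uniform limit of such functions, so $J$ is again of class one. By Baire's theorem, $J$ has a point of continuity $z^*\ne z_0$.

Apply Lemma 3.1(ii) to $\gamma_{z_0}\in\Pi(m,m)$ and the measures $r_k$, and Lemma 3.1(i) to $r_k\le2^kp$. This gives

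$$\int\tilde c\,\mathrm dr_k\le\int\tilde c\,\mathrm d\tilde r_k\to J(z_0).$$

By uniform integrability, $J(z_k)-\int\tilde c\,\mathrm dr_k\to0$, so $\limsup_kJ(z_k)\le J(z_0)$. As $K$ has no isolated points, a subsequence of $(z_k)$ converges to $z^*$. Hence $J(z^*)\le J(z_0)$, and $p+\frac13(\gamma_{z^*}-\gamma_{z_0})$ is an optimal coupling different from $p$.

Finally, suppose that $\alpha_\#p$ is concentrated on a marginal uniqueness set $\Omega\setminus\bigcup_kF_k$ with closed sets $F_k$. Then it is uniquely optimal for the bounded upper semicontinuous cost $\sum_k2^{-k}\mathbf 1_{F_k}$, which we have just excluded. $\square$

### 3.4 Descriptive complexity

For marginals on Polish spaces, $\Pi(p_1,p_2)$ is compact and metrizable in the weak topology. Its extreme points therefore form a $G_\delta$ set, cf. Phelps (2001, Proposition 1.3). We now show that $\ll$-minimality is much more complicated.

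A subset of a Polish space is *coanalytic* if its complement is analytic, i.e., a projection of a Borel set. It is *complete coanalytic* if, in addition, every coanalytic subset of a zero-dimensional Polish space is a continuous preimage of it. Such a set is neither Borel nor analytic.

Let $\mathbb S$ be the set of finite sequences of natural numbers, including the empty one. We write $|s|$ for the length of $s$, and $t\supsetneq s$ if $t$ properly extends $s$. A *tree* is a subset of $\mathbb S$ that is closed under initial segments. The trees form a closed subset of $\{0,1\}^{\mathbb S}$, and those without an infinite branch form a complete coanalytic set, cf. Kechris (1995, Sections 27.A and 32.B).

**Theorem 3.8.** *Let $p_1,p_2$ be atomless Borel probability measures on Polish spaces. There is a continuous map $\tau\mapsto p_\tau$ from the space of trees to the extreme points of $\Pi(p_1,p_2)$ such that $p_\tau$ is $\ll$-minimal if and only if $\tau$ has no infinite branch. The couplings satisfying the equivalent conditions of Theorem 3.2 form a complete coanalytic subset of $\Pi(p_1,p_2)$.*

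*Proof.* The relation $p'\ll p$ is Borel, since its $\varepsilon$-$\delta$ formulation can be tested on a countable generating algebra. Hence, the $\ll$-minimal couplings form a coanalytic set. It remains to construct the map.

*Step 1: encoding linear equations in the marginals.* Let $I$ be the disjoint union of $\mathbb N_0$ and $\mathbb S$, identified with a countable subset of $K$. For $k\in\mathbb N_0$ and $s\in\mathbb S$, define subsets of $I$ by

$$B_k:=\{k\}\cup\{t\in\mathbb S\mid|t|=k\},\qquad B_s:=\big(B_{|s|}\setminus\{s\}\big)\cup\{t\in\mathbb S\mid t\supsetneq s\}.$$

Partition $Y$ into Borel sets $Y_j$, $j\in I$, of positive measure. For $i\in I$, put $\ell_i(y):=\mathbf 1_{B_j}(i)$ if $y\in Y_j$. Let $X:=Y\times\{0,1\}$, and let $\rho_i$ be the image of $m$ under

$$Y\to X\times Y,\qquad y\mapsto\big((y,\ell_i(y)),T_i(y)\big).$$

Forgetting the label in $\{0,1\}$ maps $\rho_i$ to $\gamma_i$. In particular, the $\rho_i$ are pairwise singular.

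Suppose that $\sum_i\|h_i\|_1<\infty$ and that $\sum_ih_i(y)\rho_i$ has vanishing marginals. By Proposition 3.4, each $h_i$ is a constant $x_i$. For any summable family of constants, the second marginal of $\sum_ix_i\rho_i$ is $(\sum_ix_i)m$. Its first marginal has $m$-density $\sum_{i\in B_j}x_i$ on $Y_j\times\{1\}$ and $\sum_{i\notin B_j}x_i$ on $Y_j\times\{0\}$. Since the sets $B_k$, $k\in\mathbb N_0$, partition $I$, both marginals vanish if and only if $\sum_{i\in B_j}x_i=0$ for all $j\in I$. Equivalently,

$$x_k=-\sum_{|s|=k}x_s\quad\text{for }k\in\mathbb N_0,\qquad x_s=\sum_{t\supsetneq s}x_t\quad\text{for }s\in\mathbb S.\tag{3.4}$$

*Step 2: the measure associated with a tree.* Fix summable weights $\beta_s>0$, $s\in\mathbb S$. For a tree $\tau$, define the finite measure

$$\pi_\tau:=\sum_{k\in\mathbb N_0}2^{-k}\rho_k+\sum_{s\in\tau}\beta_s\,w(y)\rho_s.$$

Let $\pi'\ne\pi_\tau$ be a nonnegative measure with the same marginals and $\pi'\ll\pi_\tau$. By Step 1, $\pi'=\pi_\tau+\sum_ix_i\rho_i$ for a nonzero summable solution of (3.4) with $x_s=0$ for $s\notin\tau$. For $s\in\tau$, nonnegativity gives $x_s+\beta_sw\ge0$ a.s., so $x_s\ge0$. By the first equation in (3.4), $x_s>0$ for some $s\in\tau$.

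This has two consequences. First, $\mathrm d\pi'/\mathrm d\pi_\tau=1+x_s/(\beta_sw)$ holds $\rho_s$-a.s., so the density is not essentially bounded. The components of a proper convex decomposition have bounded densities, cf. Bauch et al. (2026, Proposition 2.3). Hence, the normalization of $\pi_\tau$ is an extreme coupling of its marginals for every $\tau$. Second, by the second equation in (3.4), every $s$ with $x_s>0$ has a proper extension $t$ with $x_t>0$. So if $\pi'$ exists, then $\tau$ has an infinite branch.

Conversely, suppose that $\tau$ has an infinite branch with initial segments $s_0,s_1,\dots$, where $|s_k|=k$. Put $x_{s_k}:=2^{-k}$ and $x_k:=-2^{-k}$ for $k\in\mathbb N_0$, and let all other $x_s$ vanish. This solves (3.4), and $\pi_\tau+\sum_ix_i\rho_i$ is nonnegative and dominated by $\pi_\tau$. Thus, the normalization of $\pi_\tau$ is $\ll$-minimal if and only if $\tau$ has no infinite branch.

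*Step 3: fixing the marginals.* Identify $X$ and $Y$ with $[0,1]$ by fixed Borel isomorphisms, and let $\bar\pi_\tau$ be the normalization of $\pi_\tau$. It depends continuously on $\tau$ in total variation, and its marginals are atomless. Their distribution functions $F_\tau,G_\tau$ thus depend continuously on $\tau$ in the supremum norm. It follows that

$$\tau\mapsto(F_\tau\times G_\tau)_\#\bar\pi_\tau\in\Pi(\lambda,\lambda)$$

is weakly continuous. Let $p_\tau$ be the image of this measure under fixed Borel isomorphisms from $([0,1],\lambda)$ to $(\Omega_i,p_i)$, $i=1,2$. By Remark 3.6, $\tau\mapsto p_\tau$ is continuous.

The distribution function of an atomless measure is inverted almost surely by the quantile function. Therefore, all transformations in this step induce affine bijections between the sets of couplings, and these preserve absolute continuity in both directions. The assertions now follow from Step 2. $\square$

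Every tree with an infinite branch gives an example of Losert's type. Moreover, any sufficient condition for $\ll$-minimality that defines an analytic set of couplings must miss some $\ll$-minimal coupling. The two divergence criteria of Bauch et al. (2026) also turn out to be of different complexity. For the marginals considered here, the criterion in their Theorem 2.11 defines a $G_\delta$ set, while the one in their Theorem 2.5 defines a set that is not Borel.

### 3.5 Dominated sets of measures

We close with an application of Proposition 2.5 in which the reference measure need not belong to $\mathcal M$. Here, $(\Omega,\mathcal F)$ is again arbitrary.

**Corollary 3.9.** *Let $\mathcal M$ be as in (2.1), and let $q\in\mathcal P$.*

*(i) $\mathcal M$ contains a measure $p\ll q$ if and only if every set of full $q$-measure carries an element of $\mathcal M$.*

*(ii) $\mathcal M$ contains a measure equivalent to $q$ if and only if, for all $S,A\in\mathcal F$ with $q(S)=1$ and $q(A)>0$, there is $p\in\mathcal M$ with $p(S)=1$ and $p(A)>0$.*

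*Proof.* Both conditions are clearly necessary. Sufficiency in (i) is Proposition 2.5 with $c=0$.

For (ii), the choice $c=-\mathbf 1_A$ shows that every $A$ with $q(A)>0$ is charged by some $p\in\mathcal M$ with $p\ll q$. We use the exhaustion argument of Halmos and Savage (1949). Choose a sequence of measures $h_kq\in\mathcal M$ that maximizes $q(\bigcup_k\{h_k>0\})$. By the previous observation, the maximum is $1$. Choose $t_k>0$ with

$$\sum_kt_k=1\quad\text{and}\quad\sum_kt_k\max_{i\le k}\int|f_i|h_k\,\mathrm dq<\infty.$$

Then $\sum_kt_kh_kq$ belongs to $\mathcal M$ and is equivalent to $q$. $\square$

If the $f_i$ are the discounted gains of countably many assets in a one-period market and all $a_i$ vanish, then $\mathcal M$ is the set of martingale measures. In this case, an equivalent martingale measure exists as soon as each $q$-null set can be avoided by a martingale measure charging any prescribed event of positive $q$-probability. These auxiliary martingale measures may all be singular to $q$.
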